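\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\OPT}{\textnormal{OPT}}
\newcommand{\ALG}{\textnormal{ALG}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]

\title{Short Proofs for Consistent Submodular Maximization\\ with Full Foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that may change only a constant number of elements per arrival cannot track the optimum of a monotone submodular function, even if it knows the whole stream. Balkanski et al.\ (2026) showed that the best possible ratios under a cardinality constraint are $3/4$ for deterministic algorithms and $\xi^\star\approx0.7942$ for randomized ones. The central step of their deterministic bound is verified in Lean, and they left a readable proof open.

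We give short, self-contained proofs of both thresholds. For deterministic algorithms, we show that it is enough to mix at most three optimal solutions, with weights that are multiples of $1/4$. The construction has three cases, each settled by linear inequalities. It also lowers the recourse needed for ratio $3/4-\eps$ from $O(\eps^{-3}\log(1/\eps))$ to $O(\eps^{-2})$. For randomized algorithms, we replace the analysis of an interval-selection problem by one integration against a convex potential.
\end{abstract}

\tableofcontents

\section{Introduction}

A consistent algorithm keeps a good solution to a growing instance while altering few of its elements at each step. Balkanski, D\"utting, Fusco, Lattanzi, Norouzi-Fard, Svensson, and Zadimoghaddam~\cite{B} determined what this requirement costs in submodular maximization when neither information nor computation is limited.

Their two thresholds are much easier to state than to prove. The randomized one passes through several reductions to an extremal problem on intervals. The deterministic one rests on an existence theorem for \emph{certificates}, whose proof is delegated to a Lean development and an external, AI-generated text. This raises the following question:
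\begin{quote}
\emph{Can both thresholds be proved in a few pages, by arguments that a reader can check by hand?}
\end{quote}
We show that they can. We keep the framework of~\cite{B} but use none of its results as a black box. Beyond elementary facts about submodular functions and polytopes, we need only the minimax theorem for finite games.

\subsection{The Model}

Let $f:2^X\to\mathbb R_{\ge0}$ be monotone and submodular. The elements of $X$ arrive one by one, and $X_t$ is the set of the first $t$ of them. At time $t$ an algorithm holds a set $\ALG_t\subseteq X_t$ of size at most $k$, with $\ALG_0=\varnothing$. We write $\OPT_t$ for a most valuable such set. All algorithms are \emph{clairvoyant}: they know $f$ and the arrival order, and their running time is unrestricted.
\begin{itemize}
\item \textbf{Approximation.} An $\alpha$-approximation has $\E[f(\ALG_t)]\ge\alpha f(\OPT_t)$ for each $t$.
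\item \textbf{Consistency.} A $C$-consistent algorithm has $|\ALG_t\triangle\ALG_{t-1}|\le C$ for each $t$ and each outcome of its random choices. It is \emph{consistent} if $C$ does not depend on the instance.
\end{itemize}
We assume $f(\varnothing)=0$, since adding a nonnegative constant to $f$ preserves every approximation guarantee.

\subsection{Results and Techniques}

We prove both main results of~\cite{B}, the second with a smaller recourse bound. Let $\xi^\star$ be the unique root in $(1/2,1)$ of $\Psi(\xi)=89\xi^4-44\xi^3-19\xi^2-3\xi+1$.

\medskip\noindent
\textbf{Main Result 1 (Randomized threshold; Theorems~\ref{thm:rand-hard} and~\ref{thm:rand}).}
\emph{For each $\eps\in(0,1)$, ratio $\xi^\star-\eps$ is attained by a randomized $O(\eps^{-2})$-consistent algorithm. Already on coverage functions, no consistent randomized algorithm has ratio above $\xi^\star$.}
\medskip

As in~\cite{B}, minimax reduces the task to choosing one solution that is good at a random time. We write down one linear inequality for each quantile of that time and integrate. The coefficients are the slopes of a fixed convex function, so we never need to find out what a worst-case instance looks like.

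\medskip\noindent
\textbf{Main Result 2 (Deterministic threshold; Theorems~\ref{thm:det-hard} and~\ref{thm:det}).}
\emph{For each $\eps\in(0,1)$, ratio $3/4-\eps$ is attained by a deterministic $O(\eps^{-2})$-consistent algorithm. Already on coverage functions, no consistent deterministic algorithm has ratio above $3/4$.}
\medskip

Here the task is to find a mixture of optimal solutions that stays good during a window of arrivals, and that can be entered and left without a dip in value. We put at least half of the weight on the latest optimal solution that is still nearly optimal, and safely reachable, at the start of the window. We hand out the rest greedily, one quarter at a time. A quarter is the right amount because the error it introduces at later times is exactly what a $3/4$-approximation may lose there. We then round the mixture using vertices of linear programs. Table~\ref{tab} compares the two proofs.

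\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & Balkanski et al.~\cite{B} & This paper\\
\midrule
Robust distribution & reduction to chains of intervals & one potential function\\
$3/4$-certificate & Lean proof; $m+3$ segments & three cases; $7$ segments\\
Rounding & forced elements, concentration, union bound & vertices of linear programs\\
Deterministic recourse & $O(\eps^{-3}\log(1/\eps))$ & $O(\eps^{-2})$\\
\bottomrule
\end{tabular}
\caption{The two proofs, for a window with stages $0,\dots,m$.}
\label{tab}
\end{table}

\paragraph{Open Problems.}
Both algorithms now have recourse $O(\eps^{-2})$. We do not know whether this dependence on $\eps$ is necessary for either.

\subsection{Related Work}

\paragraph{Consistent Submodular Maximization.}
The model without foresight is due to D\"utting et al.~\cite{D24}. Addition robustness and randomly timed transitions come from~\cite{D25}, and Fu, Zhang, and Tao~\cite{FZT} found the best randomized ratio with polynomially many queries.

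\paragraph{Foresight.}
From~\cite{B} we take the two hard instances, the algebraic description of $\xi^\star$, the minimax step, the notions of window, mixture, and certificate, and the principle of moving only while the optimum grows slowly. Selecting the last stage that passes a threshold is the idea behind their $1/\sqrt2$-certificate. Aggarwal~\cite{Agg} uses a similar rule, element by element, to approach $1-1/e$ with polynomially many queries. We know of no proof of the two thresholds other than that of~\cite{B}. We have not seen the external files accompanying that paper, and our comparison relies on its description of them.

\paragraph{Rounding.}
The value of a mixture is a special case of the extended multilinear extension of Buchbinder and Feldman~\cite{BF}. Merging two weights by convexity is pipage rounding~\cite{AS,CCPV}. Our rounding lemma combines Edmonds' linear lower bound on a submodular function~\cite{Edm} with the nested-vertex argument of Grinberg and Sevast'yanov for the Steinitz lemma~\cite{GS}.

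\section{The Tight Randomized Bound}

Let $u_1$ be the root in $(0,1)$ of $\Phi(x)=x^4+x^3-2x^2-3x+2$, and put $u_2=u_1^2(1+u_1)$ and $q=u_1u_2$. Appendix~\ref{app:const} checks that
\begin{equation}\label{eq:const}
\xi^\star=\frac1{1+q},\qquad 0.2578<q<0.26,\qquad 0.3<u_2<u_1<1.
\end{equation}

\subsection{Impossibility for Randomized Algorithms}

\begin{theorem}\label{thm:rand-hard}
For $1/k\le\eps\le1$, every randomized $\eps k$-consistent algorithm has ratio at most $\xi^\star+8\eps$ on some coverage instance.
\end{theorem}

The instance ends with two large sets, each of which makes the best singletons useless. Appendix~\ref{app:rand-hard} gives the calculation.

\subsection{Overview of the Randomized Algorithm}\label{sec:windows}

\begin{theorem}\label{thm:rand}
For each $\eps\in(0,1)$ there is a randomized $O(\eps^{-2})$-consistent $(\xi^\star-\eps)$-approximation.
\end{theorem}

The following setup serves both of our algorithms.

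\paragraph{Core and buffer.}
Let $N=4\lceil10/\eps\rceil$. If $k<N^2$, holding $\OPT_t$ at all times is $2N^2$-consistent. So assume $k\ge N^2$ and set
\[
\ell=\lfloor k/N^2\rfloor,\qquad L=(2N+2)\ell,\qquad \kappa=\lfloor(1-36/N)k\rfloor .
\]
The algorithm holds a \emph{buffer}, consisting of the last $L$ arrivals, and a \emph{core} of at most $\kappa+33N$ elements. This is feasible because $L+33N\le36k/N$. The buffer causes at most two changes per step. Time is cut into \emph{slots} of $\ell$ arrivals, and $O(\kappa)$ changes to the core, spread evenly over a slot, cost $O(N^2)$ per step. Note that $\kappa/k\ge1-37/N$.

\paragraph{Windows.}
The \emph{window} from time $\sigma$ to time $\sigma+m$ has \emph{stages} $j=0,\dots,m$. Let $R_j=X_{\sigma+j}\setminus X_\sigma$, and let the \emph{candidate} $O_j$ maximize $f(O\cup R_j)$ over $O\subseteq X_\sigma$ with $|O|\le\kappa$. Write
\[
P_j=f(O_j\cup R_j),\qquad \lambda_j=f(R_j),\qquad g_j=P_j-\lambda_j .
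\]
Monotonicity and submodularity give, respectively,
\begin{equation}\label{eq:window}
f(O_i\cup R_j)\ge P_i\quad\text{and}\quad f(O_j\cup R_i)-\lambda_i\ge g_j\qquad(i\le j).
\end{equation}
Hence $P_j$ is nondecreasing, $g_j$ is nonincreasing, and $g_0=P_0$. By submodularity, some subset of $\OPT_{\sigma+j}$ of size at most $\kappa$ retains a $\kappa/k$ fraction of its value. Therefore
\begin{equation}\label{eq:bench}
P_j\ \ge\max_{S\subseteq X_{\sigma+j},\,|S|\le\kappa}f(S)\ \ge\ \frac\kappa k\,f(\OPT_{\sigma+j}).
\end{equation}

\subsection{Addition Robustness from a Potential}

\begin{lemma}[Potential]\label{lem:potential}
There is a convex Lipschitz function $J$ on $[0,1]$, with all slopes at most $-1$, such that $J(0)=1+q$, $J(1)=0$, and
\begin{equation}\label{eq:potential}
z-x+z\bigl(J(z)-J(x)\bigr)\le q(1-z)\qquad(0\le x\le z\le1).
\end{equation}
\end{lemma}

Appendix~\ref{app:potential} writes down $J$ and checks these properties by one-variable calculus.

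\begin{lemma}[Addition robustness]\label{lem:robust}
Every window has a random candidate $O$ with $\E[f(O\cup R_j)]\ge\xi^\star P_j$ for all $j$.
\end{lemma}

\begin{proof}
Apply the minimax theorem to the matrix with entries $f(O_i\cup R_j)-\xi^\star P_j$. It then suffices to show, for every random stage $j$, that $M=\max_i\E[f(O_i\cup R_j)-\lambda_j]$ satisfies $M+\E\lambda_j\ge\xi^\star\,\E P_j$. By~\eqref{eq:const}, this is the inequality
\begin{equation}\label{eq:goal}
\E g_j\le(1+q)M+q\,\E\lambda_j .
\end{equation}
For $s=1,\dots,m$ let $z_s=\Pr[j<s]$ and $c_s=\lambda_s-\lambda_{s-1}\ge0$. Realize the stage as $j(x)=|\{s:z_s<x\}|$ with $x$ uniform in $(0,1)$. Then $\lambda_{j(x)}=\sum_{z_s<x}c_s$ and $\E\lambda_j=\sum_sc_s(1-z_s)$.

Fix $x$. By~\eqref{eq:window}, for all $v\in(0,1)$,
\[
f(O_{j(x)}\cup R_{j(v)})-\lambda_{j(v)}\ \ge\ g_{j(x)}-\sum_{x\le z_s<v}c_s .
\]
The left side is nonnegative, so its integral over $v\in(0,w)$ is at most $M$ for any $w\le1$. Thus $w\,g_{j(x)}\le M+\sum_{z_s\ge x}c_s(w-z_s)^+$. Choosing $w=-1/J'(x)$, where $J'$ is the right derivative, gives
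\[
g_{j(x)}\le-MJ'(x)+\sum_{z_s\ge x}c_s\bigl(1+z_sJ'(x)\bigr)^+ .
\]
Integrating over $x$,
\[
\E g_j\le(1+q)M+\sum_sc_s\int_0^{z_s}\bigl(1+z_sJ'(x)\bigr)^+dx .
\]
Since $J'$ is nondecreasing, the last integrand is positive exactly on a final part of its range, say from $x_s$ to $z_s$. The integral is therefore $z_s-x_s+z_s(J(z_s)-J(x_s))$, which is at most $q(1-z_s)$ by~\eqref{eq:potential}. This proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Mark every $N$th slot, with a uniformly random offset. A window runs from the start of each marked slot to the start of the next one, or to the end of the stream. The core is initially empty. During a marked slot, delete the old core and then insert a candidate drawn by Lemma~\ref{lem:robust}. This takes at most $2\kappa$ changes.

A fixed time $t$ lies in an unmarked slot with probability $1-1/N$. Condition on such an offset. The buffer contains all arrivals of the current window, or all of $X_t$ if no window has begun. By Lemma~\ref{lem:robust} and~\eqref{eq:bench}, the ratio is at least $(1-1/N)(1-37/N)\xi^\star\ge\xi^\star-\eps$.
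\end{proof}

\section{The Tight Deterministic Bound}

\subsection{Impossibility for Deterministic Algorithms}

\begin{theorem}\label{thm:det-hard}
For $1/k\le\eps\le1$, every deterministic $\eps k$-consistent algorithm has ratio at most $3/4+3\eps$ on some coverage instance.
\end{theorem}

The algorithm is made to trade the rows of a grid for its columns, and at some moment it misses about a quarter of the cells. Appendix~\ref{app:det-hard} gives the details.

\subsection{Certificates with Quarter Weights}

\begin{theorem}\label{thm:det}
For each $\eps\in(0,1)$ there is a deterministic $O(\eps^{-2})$-consistent $(3/4-\eps)$-approximation.
\end{theorem}

Fix a window. For $p\in[0,1]^{m+1}$, draw each index $i$ independently with probability $p_i$, let $U(p)$ be the union of the drawn candidates, and put
\[
H_j(p)=\E[f(U(p)\cup R_j)].
\]
A \emph{mixture} is a vector $p$ of total weight $1$, and $\delta_i$ is the $i$th unit vector. A \emph{transfer} is a segment of mixtures along which weight moves from one index to one other index.

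\begin{theorem}[Certificates]\label{thm:cert}
Every window has a mixture $p^*$, the \emph{anchor}, with the following properties.
\begin{itemize}
\item \emph{Persistence:} $H_j(p^*)\ge\frac34P_j$ for all $j$.
\item \emph{Entry:} at most four transfers lead from $\delta_0$ to $p^*$, with $H_0\ge\frac34P_0$ throughout.
\item \emph{Exit:} at most three transfers lead from $p^*$ to $\delta_m$, with $H_m\ge\frac34P_m$ throughout.
\end{itemize}
Every mixture on these paths has at most three positive weights, and the weights at the ends of each transfer are multiples of $1/4$.
\end{theorem}

The next two subsections prove this theorem in full. Appendices~\ref{app:round} and~\ref{app:schedule} deduce Theorem~\ref{thm:det} by rounding the paths and following them in slots where the optimum hardly grows.

\subsection{Constructing the Anchor}

If $m=0$ or $P_0=0$, every mixture has $H_j=P_j$ for all $j$, and $p^*=\delta_0$ works. Otherwise scale so that $P_0=1$. Put $y_j=1-g_j$, so that $0=y_0\le y_1\le\dots\le y_m$.

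In this subsection and the next we \emph{cap} the last stage, redefining
\[
H_m(p)=\E[\min\{f(U(p)\cup R_m),P_m\}].
\]
This can only lower $H_m$, and it leaves $H_m(0)$ and all $H_m(\delta_i)$ unchanged. Capping preserves monotonicity and submodularity and does not increase marginal values. Each $H_j$ is multilinear and nondecreasing, and has three further properties.
\begin{enumerate}
\item[(F1)] The derivative $\partial_iH_j(p)$ is nonincreasing in $j$, by submodularity.
\item[(F2)] For $i\le j$ we have $\partial_iH_j(p)\ge P_i-H_j(p)$. Indeed, setting $p_i=1$ gives value at least $P_i$ by~\eqref{eq:window}, and setting $p_i=0$ gives at most $H_j(p)$.
\item[(F3)] $H_j$ is convex along transfers, since its mixed second derivatives are nonpositive. So any two positive weights can be \emph{merged} onto one of their two indices by a transfer along which $H_j$ does not decrease.
\end{enumerate}
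Define the \emph{deficit} $D_j(p)=P_j-H_j(p)$ and the \emph{rate} $r_j(p)=\partial_jH_j(p)$. By (F2), $r_j(p)\ge D_j(p)$.

\paragraph{The main candidate.}
Call the transfer between $\delta_i$ and $\delta_j$ a \emph{safe edge} if $H_0\ge3/4$ along it. For $i<j$,
\begin{equation}\label{eq:safe}
y_j\le\tfrac14\ \text{ and }\ f(O_i\cup O_j)\ge1+2y_j\quad\Longrightarrow\quad\text{the edge is safe.}
\end{equation}
To see this, note that $f(O_i)$ and $f(O_j)$ are at least $1-y_j$ by~\eqref{eq:window}. At weights $t$ and $1-t$, with $s=t(1-t)\le1/4$, we get $H_0\ge(1-2s)(1-y_j)+s(1+2y_j)=1-y_j-s(1-4y_j)\ge3/4$.

\begin{definition}
A stage $a$ is \emph{admissible} if at most two safe edges lead from $\delta_0$ to $\delta_a$ and
\[
1+2y_a\le P_a,\qquad 9y_a\le P_a,\qquad y_a\le\tfrac14 .
\]
\end{definition}

Stage $0$ is admissible. From now on, $a$ is the \emph{last} admissible stage. For $j>a$ write
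\[
d_j=D_j(\delta_a),\qquad \mu_j=D_j(\tfrac12\delta_a)=\frac{g_j+d_j}2,\qquad \nu_j=D_j(\tfrac34\delta_a)=\frac{g_j+3d_j}4 .
\]
We have $0\le d_j\le\nu_j\le\mu_j\le g_j\le1$, and $d_j\le P_j-P_a$ by~\eqref{eq:window}. The maximality of $a$ is used only in the next lemma.

\begin{lemma}\label{lem:last}
If $b>a$ and $4\mu_b>P_a+P_b$, then $9\mu_b\le4P_b$.
\end{lemma}

\begin{proof}
Suppose $9\mu_b>4P_b$. We show that $b$ is admissible, a contradiction.

The hypothesis gives $2g_b+2d_b>P_a+P_b\ge2P_a+d_b$, so
\[
d_b>2(P_a-1)+2y_b\ge4y_a+2y_b .
\]
In particular $P_b\ge1+d_b\ge1+2y_b$. Next, $8P_b<9(g_b+d_b)\le9(P_b-y_b)$ gives $9y_b<P_b$. Since $4P_b<9\mu_b\le9$, this also gives $y_b<1/4$.

It remains to reach $\delta_b$. By (F1) and (F2), $f(O_a\cup O_b)-f(O_a)=\partial_bH_0(\delta_a)\ge d_b$. Hence
\[
f(O_a\cup O_b)\ge1-y_a+d_b\ge1+2y_a+2y_b ,
\]
and the edge from $\delta_a$ to $\delta_b$ is safe by~\eqref{eq:safe}. If $a=0$ we are done. Otherwise, submodularity and monotonicity give
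\[
f(O_0\cup O_a)+f(O_0\cup O_b)\ge f(O_0)+f(O_a\cup O_b)\ge(1+2y_a)+(1+2y_b).
\]
By~\eqref{eq:safe}, a safe edge joins $\delta_0$ to $\delta_a$ or to $\delta_b$. Either way, two safe edges suffice.
\end{proof}

\paragraph{Quarter steps.}
We measure how far a vector is from persistence by its \emph{excess} $W(p)=\max_{j\ge a}W_j(p)$, where
\[
W_a(p)=3-4\bigl(H_a(p)-\lambda_a\bigr),\qquad W_j(p)=3P_j-4H_j(p)=4D_j(p)-P_j\quad(j>a).
\]
A mixture with $W(p)\le0$ is persistent. This is immediate for $j>a$. For $j\le a$, (F1) gives
\begin{equation}\label{eq:early}
H_j(p)-\lambda_j\ge H_a(p)-\lambda_a\ge\tfrac34\qquad\text{whenever }W_a(p)\le0,
\end{equation}
so $D_j(p)\le g_j-3/4\le1/4\le P_j/4$.

\begin{lemma}[Quarter step]\label{lem:step}
Let $p$ have total weight at most $3/4$, let $b\ge a$, and let $h\le r_b(p)$. Let $c\ge b$ be the last stage with $r_c(p)\ge h$, and put $p'=p+\frac14\delta_c$. Then $r_c(p')\ge h$ and
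\[
W(p')\le\max\{W(p)-h,\ 3h-P_b\}.
\]
\end{lemma}

\begin{proof}
By multilinearity, $r_c(p')=r_c(p)$ and $W_j(p')=W_j(p)-\partial_cH_j(p)$. For $a\le j\le c$, (F1) gives $\partial_cH_j(p)\ge h$. For $j>c$ we have $D_j(p)\le r_j(p)<h$, and (F2) gives
\[
W_j(p')\le3P_j-4H_j(p)-\bigl(P_c-H_j(p)\bigr)=3D_j(p)-P_c\le3h-P_b.\qedhere
\]
\end{proof}

\begin{lemma}[Completion]\label{lem:complete}
In each of the following situations, quarter steps on stages $c\ge b$ extend $p$ to a mixture with excess at most $0$.
\begin{enumerate}
\item[(i)] $p$ has total weight $3/4$, $b\ge a$, and $W(p)\le\min\{r_b(p),P_b/3\}$.
\item[(ii)] $p=\frac12\delta_a$, $b>a$, and $W(p)\le\mu_b+\min\{\mu_b,P_b/3\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take one step with $h=\min\{r_b(p),P_b/3\}$. For (ii), first take a step with $h=\mu_b\le r_b(p)$. Since $3\mu_b-P_b=W_b(p)-\mu_b$, it yields
\[
W(p')\le W(p)-\mu_b\le\min\{\mu_b,P_b/3\}\le\min\{r_c(p'),P_c/3\}.
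\]
Now apply (i) to $p'$ and $c$.
\end{proof}

\paragraph{The three cases.}
Admissibility gives
\[
W_a(\tfrac12\delta_a)=1+2y_a\le P_a,\qquad W_a(\tfrac34\delta_a)=3y_a\le\min\{g_a,P_a/3\}.
\]
We show that Lemma~\ref{lem:complete} always applies, and take the resulting mixture as $p^*$.

\medskip\noindent
\emph{Case 1: $W(\frac12\delta_a)>P_a$.}
The excess is attained at some $b>a$, and it equals $4\mu_b-P_b=\mu_b+(3\mu_b-P_b)$. Lemma~\ref{lem:last} gives $9\mu_b\le4P_b$, so $3\mu_b-P_b\le\frac34\mu_b\le P_b/3$. Thus (ii) applies.

\medskip\noindent
\emph{Case 2: $W(\frac12\delta_a)\le P_a$, and $\nu_b>P_b/3$ for some $b>a$.}
Then $\mu_b>P_b/3$, and
\[
\mu_b+P_b/3=2\nu_b-d_b+P_b/3>P_b-d_b\ge P_a .
\]
Again (ii) applies.

\medskip\noindent
\emph{Case 3: $W(\frac12\delta_a)\le P_a$, and $\nu_j\le P_j/3$ for all $j>a$.}
Let $p=\frac34\delta_a$, and let $b$ attain $W(p)$. If $b>a$, then $W(p)=4\nu_b-P_b\le\nu_b\le\min\{r_b(p),P_b/3\}$. If $b=a$, then $W(p)\le\min\{g_a,P_a/3\}$ and $r_a(p)=g_a$. Thus (i) applies.

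\medskip
The anchor $p^*$ is persistent. It has weight at least $1/2$ on $a$, and the remaining weight lies on at most two later stages. In Cases 1 and 2, $p^*_a=1/2$.

\subsection{Entering and Leaving the Anchor}

\paragraph{Entry.}
We describe the path backwards. If two stages after $a$ have positive weight, merge them without decreasing $H_a$. Unless we are already at $\delta_a$, we are now at $t\delta_a+(1-t)\delta_c$ for some $c>a$ and $t\ge1/2$. On this edge
\[
H_a=tP_a+(1-t)H_a(\delta_c)+t(1-t)\,\partial_a\partial_cH_a(0).
\]
Since $H_a(\delta_c)\le P_a$ and $\partial_a\partial_cH_a(0)\le0$, this is nondecreasing for $t\in[1/2,1]$. So we reach $\delta_a$ with $W_a\le0$ all along, which gives $H_0\ge3/4$ by~\eqref{eq:early}. At most two safe edges continue to $\delta_0$.

\paragraph{Exit.}
If $a=m$, then $p^*=\delta_m$. Assume $a<m$ and define
\[
e_i(t)=t\,D_m(t\delta_i)=t(1-t)g_m+t^2D_m(\delta_i).
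\]
For $i'\ne i$, the cap gives
\begin{equation}\label{eq:dominate}
D_m\bigl(t\delta_i+(1-t)\delta_{i'}\bigr)\ge e_i(t),\qquad\text{with equality if }i'=m .
\end{equation}
Indeed, the outcomes in which $i'$ is not drawn contribute $e_i(t)$ to the deficit. The others contribute a nonnegative amount, which is zero if $i'=m$.

\begin{lemma}\label{lem:exit}
We have $e_i(t)\le P_m/4$ if $t\le1/2$, and also if $i=a$ and $t\le p^*_a$.
\end{lemma}

\begin{proof}
Since $g_m\le1$ and $D_m(\delta_i)\le P_m-1$, for $t\le1/2$ we have $e_i(t)\le t(1-t)P_m\le P_m/4$.

If $p^*_a>1/2$, we are in Case 3. There $4\mu_m-P_m\le P_a\le P_m-d_m$ and $\nu_m\le P_m/3$, that is,
\[
2g_m+3d_m\le2P_m,\qquad 3g_m+9d_m\le4P_m .
\]
So $(g_m,d_m)/P_m$ lies in the quadrilateral with corners $(0,0)$, $(1,0)$, $(\frac23,\frac29)$, $(0,\frac49)$. The ratio $e_a(t)/P_m$ is linear in this point. At the corners it equals $0$, $t(1-t)$, $\frac{2t}3(1-\frac{2t}3)$, and $(\frac{2t}3)^2$, all of which are at most $1/4$ for $t\le3/4$.

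Finally, if $p^*_a=1$, the quarter step selected $c=b=a$, so $\nu_m\le r_m(\frac34\delta_a)<h\le P_a/3$. For $t\ge3/4$ this gives
\[
e_a(t)=td_m+t(1-t)(g_m-d_m)\le d_m+\tfrac3{16}(g_m-d_m)=\frac{3\nu_m+d_m}4\le\frac{P_m}4.\qedhere
\]
\end{proof}

Starting at $p^*$, merge the weights after $a$, and then merge the result with the weight on $a$, never decreasing $H_m$. (Skip a merge if there is nothing to merge.) We arrive at some $\delta_i$, and if $i=m$ we are done. Otherwise, in the last merge the weight on $i$ rose from some $t_0$ to $1$, where either $i=a$ and $t_0=p^*_a$, or $t_0\le1/2$. The deficit stayed at most $P_m/4$, so~\eqref{eq:dominate} gives $e_i(t)\le P_m/4$ for $t\ge t_0$. Lemma~\ref{lem:exit} gives the same for $t\le t_0$. By the equality in~\eqref{eq:dominate}, the transfer from $\delta_i$ to $\delta_m$ keeps $H_m\ge\frac34P_m$. This proves Theorem~\ref{thm:cert}.\qed

\section*{AI Disclosure}

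This paper, including its proofs, was written by an AI model. No step relies on computer calculation, and the proofs have not been checked in a proof assistant.

\appendix

\section{Proofs for the Tight Randomized Bound}

\subsection{The Constants}\label{app:const}

On $(0,1)$ we have $\Phi'(x)=(x^2-1)(4x+3)<0$, and $\Phi(0.55)>0>\Phi(0.551)$. So $u_1$ is well defined and lies in $(0.55,0.551)$, which gives the inequalities in~\eqref{eq:const}. Also $q=u_1^4+u_1^3=2u_1^2+3u_1-2$. The polynomial
\[
Q(t)=(1+t)^4\,\Psi\bigl(1/(1+t)\bigr)=t^4+t^3-22t^2-87t+24
\]
is strictly decreasing on $[0,1]$. As observed in~\cite{B}, expansion gives
\[
Q(2x^2+3x-2)=\Phi(x)\,(16x^4+80x^3+112x^2+60x+59).
\]
Hence $Q(q)=0$, and $1/(1+q)$ is the unique root of $\Psi$ in $(1/2,1)$.

\subsection{Impossibility for Randomized Algorithms}\label{app:rand-hard}

\begin{proof}[Proof of Theorem~\ref{thm:rand-hard}]
We may assume $k\ge2$. Put $u_0=1$, and take disjoint groups $U_0,U_1,U_2$ of $k$ items each, where the items of $U_h$ have weight $u_h$. All singletons arrive, then the set $U_0$, then the set $U_1$. Number the last three times $i=0,1,2$, and let $\lambda_i=\sum_{h<i}u_h$.

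Suppose the algorithm holds $\alpha_hk$ singletons of $U_h$ in expectation at time $0$, so $\sum_h\alpha_h\le1$. At time $i$, after division by $k$, its expected value is at most $\lambda_i+\sum_{h\ge i}\alpha_hu_h+2\eps$, while the optimum is at least $\lambda_i+u_i-2\eps$.

Draw $i$ with $\Pr[i\le h]=u_2/u_h$. Then $\E\lambda_i=1+u_1-2u_2$ and $\E\sum_{h\ge i}\alpha_hu_h\le u_2$. So a ratio $\rho\le1$ must satisfy $\rho B\le A+4\eps$, where
\[
A=1+u_1-u_2,\qquad B=\E[\lambda_i+u_i]=1+u_1+u_2-u_1u_2-u_2^2/u_1\ge1 .
\]
Substituting for $u_2$ gives $B-(1+q)A=u_2\Phi(u_1)=0$, so $\rho\le\xi^\star+4\eps$.

For an unweighted instance, replace each item of weight $u$ by $\lceil ku\rceil$ items of weight $1/k$. The value of any solution changes by at most $2\le2\eps k$, which adds at most $4\eps$ to the bound.
\end{proof}

\subsection{The Potential}\label{app:potential}

For $z>0$, condition~\eqref{eq:potential} reads $J(x)\ge J(z)+1+q-(x+q)/z$. We obtain $J$ by iterating this recurrence twice, starting from the function $1-z$.

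\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $K(z)=2+q-2\sqrt{z+q}$ for $z\le1-q$, and $K(z)=1-z$ for $z\ge1-q$. Define
\[
J(x)=\max_{0.3\le z\le1}\Bigl\{K(z)+1+q-\frac{x+q}z\Bigr\}.
\]
This is a maximum of affine functions with slopes in $[-10/3,-1]$, so it is convex and Lipschitz, with slopes at most $-1$. The $z$-derivative of the expression in braces has the sign of $x+q-\gamma(z)$, where $\gamma(z)=z^2/\min\{1,\sqrt{z+q}\}$ is increasing.

Since $\sqrt{u_2+q}=u_1(1+u_1)<1$, we have $\gamma(u_2)=q$. So for $x=0$ the maximizer is $u_2$, and
\[
J(0)=1+q+\bigl(2+q-2u_1(1+u_1)-u_1\bigr)=1+q+\Phi(u_1)=1+q .
\]
For $x\ge0.3$ we have $x+q\ge(1-q)^2=\gamma(1-q)$. The maximizer is then $\min\{1,\sqrt{x+q}\}\ge1-q$, and substitution gives $J(x)=K(x)$. In particular $J(1)=0$, and~\eqref{eq:potential} holds for $z\ge0.3$ by the definition of $J$.

On $[0,0.3]$, convexity bounds the slopes of $J$ above by $K'(0.3)=-1/\sqrt{0.3+q}\le-4/3$. So for $z<0.3$ the left side of~\eqref{eq:potential} is at most
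\[
(z-x)(1-4z/3)\le z(1-4z/3)\le0.18<0.7q\le q(1-z).\qedhere
\]
\end{proof}

\section{Proofs for the Tight Deterministic Bound}

\subsection{Impossibility for Deterministic Algorithms}\label{app:det-hard}

\begin{proof}[Proof of Theorem~\ref{thm:det-hard}]
Take a $k\times k$ grid, and give each column $k$ private items outside the grid. The $k$ rows arrive first. Then, in round $j=1,\dots,k$, one set arrives for each column, covering that column and its first $j$ private items. During round $j$ the optimum is at least $k(k+j-1)$, and a solution with $\rho k$ rows has value at most
\[
k^2\bigl(1-\rho(1-\rho)\bigr)+(1-\rho)kj .
\]
Suppose the ratio exceeds $3/4$. Then $\rho>3/4$ just after the last row arrives. At the end of the stream the optimum is $2k^2$ and the bound above is $k^2(1+(1-\rho)^2)$, so $\rho<1/2$. By consistency, $1/2-\eps\le\rho\le1/2$ at some time in some round $j$. The value is then at most $(3/4+\eps)k(k+j)$, so the ratio is at most $(3/4+\eps)(1+1/k)\le3/4+3\eps$.
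\end{proof}

\subsection{Rounding a Certificate}\label{app:round}

Let $T=\{0,1/N,\dots,1\}$. It contains the multiples of $1/4$ in $[0,1]$.

\begin{lemma}\label{lem:chain}
Given at most $M$ monotone submodular functions $\varphi$ on a finite set $O$, there are nested sets $O[t]$, $t\in T$, with $O[0]=\varnothing$ and $O[1]=O$, such that for all $t$ and $\varphi$,
\[
|O[t]|\le t|O|+M,\qquad \varphi(O[t])\ge t\varphi(O)+(1-t)\varphi(\varnothing).
\]
\end{lemma}

\begin{proof}
Order $O$, and let $w_\varphi(e)\ge0$ be the marginal value of $e$ given its predecessors. Then $\varphi(S)\ge\varphi(\varnothing)+w_\varphi(S)$ for all $S\subseteq O$, with equality for $S=O$.

We define vectors $x^t\in[0,1]^O$ for decreasing $t$, and let $O[t]$ be the support of $x^t$. Start with $x^1=\mathbf 1$. For $t'=t+1/N$, let $x^t$ be a vertex of minimum coordinate sum in the polytope
\[
\bigl\{x\in[0,1]^{O[t']}:\ w_\varphi\cdot x\ge t\,w_\varphi(O)\text{ for all }\varphi\bigr\}.
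\]
The polytope contains $(t/t')x^{t'}$, so by induction $x^t$ has sum at most $t|O|$. A vertex has at most $M$ fractional coordinates, which gives the size bound. The value bound follows from $w_\varphi(O[t])\ge w_\varphi\cdot x^t$.
\end{proof}

\begin{lemma}\label{lem:round}
Fix a window, let $Z$ be a best set of at most $\kappa$ elements of $X_{\sigma+m}$, and put $\beta=3/4-1/N$. There is a sequence of at most $16\kappa$ insertions and deletions that leads from $O_0$ through a set $S^*$ to $Z$, such that every set along the way has size at most $\kappa+33N$, and:
\begin{enumerate}
\item[(a)] each set $S$ up to $S^*$ lies in $X_\sigma$ and has $f(S)\ge\beta f(O_0)$;
\item[(b)] $f(S^*\cup R_j)\ge\beta P_j$ for all $j$;
\item[(c)] each set $S$ from $S^*$ on lies in $X_{\sigma+m}$ and has $f(S\cup R_m)\ge\beta f(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $P_0\le f(Z)\le P_m$. Add $O_{m+1}=Z$ as a candidate, and extend the exit path of Theorem~\ref{thm:cert} by the transfer from $\delta_m$ to $\delta_{m+1}$. Along it, at least one of the two indices is drawn with probability at least $3/4$. So $H_m\ge\frac34f(Z)$ on the whole exit path. Cut the at most eight transfers into at most $8N$ \emph{moves} $p\to p'$, each shifting weight $1/N$, and let $p^-$ be the coordinatewise minimum of $p$ and $p'$. No move takes weight from $Z$, and $f(O_i)\le P_0$ for $i\le m$. Hence $H_j(p^-)\ge H_j(p)-P_0/N$.

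\emph{Tests.} We list at most $11N$ pairs $(p,j)$. For each entry move, list $(p^-,0)$. For each exit move, list $(p^-,m)$. For each integer $s$ with $N\le s<4N$, list $(p^*,j)$ for the first stage $j$ with $P_j\ge sP_0/N$, if there is one.

We choose nested sets $O_i[t]$ for the candidates so that $S(p)=\bigcup_iO_i[p_i]$ satisfies
\begin{equation}\label{eq:tests}
f(S(p)\cup R_j)\ge H_j(p)\qquad\text{for every listed pair }(p,j).
\end{equation}
Treat the indices $i$ in increasing order. For each listed pair, let $\varphi(A)$, for $A\subseteq O_i$, be the expected value of the union of $R_j$, the sets $O_h[p_h]$ with $h<i$, the set $A$, and the drawn candidates with index above $i$. Apply Lemma~\ref{lem:chain} to these functions. Replacing the random draw of $O_i$ by $O_i[p_i]$ then decreases none of the expectations. After the last index we have~\eqref{eq:tests}.

\emph{The sequence.} Let $S^*=S(p^*)$. Carry out each move by deleting elements from $S(p)$ down to $S(p^-)$, and then inserting up to $S(p')$. Every set on the way contains $S(p^-)$, so~\eqref{eq:tests} gives (a) and (c). Each mixture has at most three positive weights, so all sizes are at most $\kappa+3\cdot11N$. During one transfer, the part taken from one candidate only shrinks and the part taken from another only grows. This takes at most $2\kappa$ operations.

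For (b), if $P_j\ge4P_0$ then already $\lambda_j\ge P_j-P_0\ge\frac34P_j$. Otherwise some listed pair $(p^*,i)$ has $i\le j$ and $P_i\ge P_j-P_0/N$. Then $f(S^*\cup R_j)\ge\frac34P_i\ge\beta P_j$.
\end{proof}

\subsection{The Schedule}\label{app:schedule}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We use the core, buffer, and slots of Section~\ref{sec:windows}. Call the slot $(\sigma,\sigma+\ell]$ \emph{calm} if $f(\OPT_{\sigma+\ell})\le(1+1/N)f(\OPT_\sigma)$. Pad the stream with worthless dummy elements, which are omitted from the output, so that its first and last slots consist of dummies. Both are calm.

A window runs from the start of each calm slot to the start of the next one. Apply Lemma~\ref{lem:round} to each window, using its set $Z$ as the candidate $O_0$ of the next window. The first window has $S^*=\varnothing$. During the calm slot that opens any later window, the core moves from the old $S^*$ through $Z$ to the new $S^*$. This takes at most $32\kappa$ operations, all on elements that have already arrived. At other times the core does not change. So the algorithm is feasible and $O(N^2)$-consistent.

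Consider the arrival time $t$ of a real element. There are consecutive calm slots, starting at $\sigma<\sigma'$, with $\sigma+\ell<t\le\sigma'+\ell$.

Suppose first that $t-L\le\sigma$, so the buffer contains $X_t\setminus X_\sigma$. If $t\le\sigma'$, then (b) and~\eqref{eq:bench} give $f(\ALG_t)\ge\beta\frac\kappa kf(\OPT_t)$. If $t>\sigma'$, then (c) for the old window and (a) for the new one give
\[
f(\ALG_t)\ge\beta f(Z)\ge\beta\,\frac\kappa k\,f(\OPT_{\sigma'})\ge\beta\,\frac\kappa k\Bigl(1-\frac1N\Bigr)f(\OPT_t),
\]
because the slot is calm. In both cases the ratio is at least $3/4-39/N\ge3/4-\eps$.

Suppose now that $t-L>\sigma$. The buffer spans at least $2N+1$ full slots, and at most one of them is calm. Thus $f(\OPT_t)\ge(1+1/N)^{2N}f(\OPT_{t-L})\ge4f(\OPT_{t-L})$. By subadditivity, the buffer alone is worth at least $f(\OPT_t)-f(\OPT_{t-L})\ge\frac34f(\OPT_t)$.
\end{proof}

\end{document}
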